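# Sharp Covering Bounds for Global Alignment Graph Kernels: From Prescribed Node Embeddings to Simple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The global alignment graph kernel of Wu et al. compares graphs through the earth mover's distance (EMD) between their $d$-dimensional spectral node embeddings. Its analysis rests on the bound $Md\log(1+2/\epsilon)$ for the logarithm of the $\epsilon$-covering number of graphs with at most $M$ nodes. We determine how far this bound can be improved for connected simple graphs without node labels.

Let $n_\epsilon=(d/\epsilon^2)^{d/(d+2)}$ and $m=\min\{M,n_\epsilon\}$. If $d\ge2$ and $m\ge Cd^5$ for a large absolute constant $C$, the logarithm of the covering number equals, up to absolute constant factors,
$$H=\min\{m^2,\ md\log(2n_\epsilon/m)\}.$$
For fixed $d$, its order is therefore $\epsilon^{-2d/(d+2)}$ when the graph size is unrestricted. When $\log M\ll\log(1/\epsilon)\ll M$, the coefficient $Md$ can be lowered to $(1+o(1))M(d-1)$ and no further. The lower bounds come from a construction of dense simple graphs whose embeddings are prescribed exactly on most nodes, up to one scale per coordinate.

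Under the same assumptions, the soft minimum defined by the kernel needs $e^{\Omega(H)}$ random graphs, some with $\Omega(m)$ nodes, to approximate EMD uniformly within $\epsilon$. Suitably weighted random graphs attain both bounds.

## 1 Introduction

Many methods for graph classification represent a graph as a bag of node vectors and then align two bags by optimal transportation [1, 2]. A common choice of node vectors is a few eigenvectors of a graph matrix, because these reflect global structure. The number of graphs that such a representation can distinguish at a given precision governs both its expressiveness and the cost of approximating it.

Wu et al. [1] turn this representation into a positive-definite kernel. Its features, called random graph embeddings (RGE), are functions of the distances to randomly drawn point sets. They support the method in two ways. First, their Lemma 1 states that graphs with at most $M$ nodes have an $\epsilon$-covering of size $(1+2/\epsilon)^{Md}$, and a union bound over this covering gives their convergence theorem. Second, they interpret the kernel as a soft minimum that approximates EMD when the random graphs and the kernel parameter are large enough.

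The covering bound treats the node vectors as free points, but they are heavily constrained. Eigenvectors have unit length, and the first one determines the node weights. They must also come from a symmetric 0/1 matrix, of which there are only finitely many of each size. The first two constraints suggest that the bound can be improved. The third is the obstacle to a lower bound, since a hard family of point sets need not be a family of graphs.

We overcome this obstacle by solving the eigenvector equations exactly with a 0/1 matrix. Our contributions, for connected simple graphs without node labels and $d\ge2$, are the following.

- **Exact realization.** For large $n$, $d\le n^{1/5}$ and $d\log J\le c_0n$, every $n\times(d-1)$ table of integers in $[J,2J)$ occurs, up to column scales, in the node embedding of a simple graph. Only $O(d\log J+n^{9/10})$ extra nodes are needed (Proposition 1).
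- **The covering number.** For $m\ge Cd^5$, we determine its logarithm up to absolute constants. For fixed $d$, we also obtain the leading constant over a wide range of precisions (Theorem 1).
- **The cost of approximating EMD.** For $m\ge Cd^5$, and allowing arbitrary weights on the random graphs, we give matching bounds on their size, the logarithm of their number, and the kernel parameter (Theorem 2).

## 2 Related Work

We first review covering arguments for transportation kernels, and then work on graphs with prescribed eigenvectors.

### 2.1 Transportation Kernels and Covering Numbers

Nikolentzos et al. [2] compare spectral node embeddings by EMD. The kernel of [1] applies the D2KE framework [3], whose convergence bound is expressed through covering numbers, to a distance of this kind.

For all probability measures on a $d$-dimensional cube, the logarithm of the covering number is $\epsilon^{-d+o(1)}$ [4]. For graphs we obtain an exponent below 2 in every dimension. Yan et al. [5] study how well quantized spectral encodings distinguish the nodes of one graph, whereas we count distinguishable graphs. We know of no earlier lower bound for the covering number in [1].

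### 2.2 Graphs with Prescribed Eigenvectors

Lin and Shirazi [6] characterize the Fiedler vectors of trees whose edge weights may be chosen freely. For unweighted graphs, Stevanović [7] and Caputo et al. [8] study eigenvectors with entries in $\{\pm1\}$ and $\{0,\pm1\}$, respectively. We need unweighted graphs, several eigenvectors at the bottom of the spectrum, and entries with up to linearly many bits.

Our proofs use several classical ideas. The upper bound is a generating-function estimate of the kind used for partitions [9]. The construction uses randomized rounding [10] in a lattice basis [11], together with equitable partitions [12]. Its plan, a random approximate solution that is repaired on a reserved part, is familiar from design theory [13].

## 3 Spectral Embeddings and the Global Alignment Kernel

This section recalls the two ingredients of [1]. Throughout, $d\ge2$ and logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. All constants are absolute unless $d$ is said to be fixed.

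### 3.1 Node Embeddings

Let $\mathcal X_M$ be the set of connected simple graphs with at least $d$ and at most $M$ nodes, where $M=\infty$ is allowed. Let $G\in\mathcal X_M$ have adjacency matrix $A$ and degree matrix $\Delta=\operatorname{diag}(\delta_v)$.

Take orthonormal eigenvectors $\psi_1,\dots,\psi_d$ for the $d$ smallest eigenvalues of $L=I-\Delta^{-1/2}A\Delta^{-1/2}$. Node $v$ receives the embedding and weight
$$u_v=(|\psi_1(v)|,\dots,|\psi_d(v)|),\qquad t_v=\delta_v\Big/\sum_w\delta_w .$$
If eigenvalues repeat, we fix any one choice of eigenvectors for each graph. Our results hold for every such choice. Since $\psi_1(v)^2=t_v$, we have
$$\sum_v|u_v|^2=d,\qquad t_v=u_{v1}^2. \tag{1}$$

### 3.2 EMD and the Kernel

We identify $G$ with the measure that has mass $t_v$ at $u_v$. The EMD between two probability measures is the least cost of transporting one to the other under Euclidean distance.

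An *anchor* is any finitely supported probability measure on $\mathbb R^d$. The random graphs of [1] are anchors, and their nodes are the atoms. For a distribution $p$ on anchors and $\gamma>0$, the kernel is
$$k(G,G')=\mathbb E_{\omega\sim p}\,\exp\bigl(-\gamma\,\mathrm{EMD}(G,\omega)-\gamma\,\mathrm{EMD}(G',\omega)\bigr). \tag{2}$$
The inner product of RGE with $R$ features is the case in which $p$ is the empirical distribution of $R$ anchors.

An *$\epsilon$-covering* is a set of anchors such that every graph in $\mathcal X_M$ is within EMD $\epsilon$ of one of them. Let $\mathcal N(\epsilon)$ be the least size of an $\epsilon$-covering.

## 4 Sharp Covering Bounds for Graphs under EMD

We first construct a small covering, then construct graphs with prescribed embeddings, and finally show that the resulting bounds match. The two lemmas and the proposition are proved in Appendix A.

Put
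$$n_\epsilon=(d/\epsilon^2)^{d/(d+2)},\qquad m=\min\{M,n_\epsilon\},\qquad H=\min\{m^2,\ md\log(2n_\epsilon/m)\}.$$
For every $n>0$,
$$\frac1n\left(\frac{\sqrt{d/n}}{\epsilon}\right)^{d}=\left(\frac{n_\epsilon}{n}\right)^{(d+2)/2}. \tag{3}$$
When $M\le n_\epsilon$, we also write
$$\rho=\frac{\sqrt{d/M}}{\epsilon}\ge1,\qquad \Lambda=\log\min\{\rho^d/M,\ \rho^{d-1}\}\ge0 .$$

### 4.1 A Covering from the Eigenvector Constraints

By (1), the embeddings of an $n$-node graph have root-mean-square length $\sqrt{d/n}$. Adding nodes thus gives more points but less room for them. The two effects balance at $n=n_\epsilon$.

**Lemma 1.** *There is an $\epsilon$-covering $\mathcal E$ by anchors with at most $1000m+1$ atoms such that*
$$\log|\mathcal E|\le \tfrac{d+2}{2}\,m\log(n_\epsilon/m)+129md .$$
*If $M\le n_\epsilon$, then also $\log\mathcal N(\epsilon)\le M(d-1)\log\rho+2Md$.*

### 4.2 Simple Graphs with Prescribed Node Embeddings

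**Proposition 1.** *There are constants $c_0\in(0,1)$, $C_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le d\le n^{1/5}$, and let $J\ge1$ be an integer with $d\log J\le c_0n$. Put $q=2\lfloor n/4\rfloor$.*

*For $1\le v\le n$, choose any even integer $\delta_v\in[q,1.1q]$ and any integers $X_{v2},\dots,X_{vd}\in[J,2J)$, and set $X_{v1}=J$. Then there is a connected simple graph on at most*
$$n+C_0(d\log J+n^{9/10})\le1.01n \tag{4}$$
*nodes such that:*

1. *Node $v\le n$ has degree $\delta_v$, and every other node has degree $q$.*
2. *The $d$ smallest eigenvalues of $L$ are simple.*
3. *For some $s_1,\dots,s_d\in[1/5,1]$,*
$$u_{va}=s_a\sqrt{\frac{\delta_v}{qn}}\;\frac{X_{va}}J\qquad(v\le n,\ a\le d).$$

Choosing all $\delta_v=q$ gives a regular graph. The restriction $d\log J=O(n)$ is necessary for any construction on $O(n)$ nodes. Indeed, the $J^{(n-1)(d-1)}$ tables with a given first row require different adjacency matrices, and only $2^{O(n^2)}$ are available.

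EMD ignores the order of the nodes, and the scales and extra nodes depend on the table. The next lemma shows that many of these graphs nevertheless remain far apart.

**Lemma 2.** *Let $n,d,J$ be as in Proposition 1. Suppose that the left side of (4) is at most $M$ and that $J\le\sqrt{d/n}/\epsilon$. Put $\Lambda'=\log\min\{J^d/n,J^{d-1}\}$.*

*(i) We have $\log\mathcal N(\epsilon)\ge n(\Lambda'-45d)$.*

*(ii) If $\Lambda'\ge45d$, some graph in $\mathcal X_M$ is at EMD greater than $\epsilon$ from every anchor with at most $n/2$ atoms.*

### 4.3 Matching Upper and Lower Bounds

**Theorem 1.** *There are constants $c,C>0$ such that the following hold whenever $d\ge2$ and $m\ge Cd^5$.*

*(a) We have $cH\le\log\mathcal N(\epsilon)\le CH$.*

*(b) If $M\le n_\epsilon$ and $\xi=M^{-1/10}+(d\log\rho)/M$, then*
$$(1-C\xi)M\Lambda-CMd\ \le\ \log\mathcal N(\epsilon)\ \le\ M\Lambda+CMd .$$

*Proof.* Lemma 1 and (3) give the upper bound in (b). Lemma 1 also gives $\log\mathcal N(\epsilon)=O(md\log(2n_\epsilon/m))$. If $m=n_\epsilon$, this is $O(H)$ because $d\le m$. If $m=M$, the graphs themselves form a covering of size at most $e^{M^2}$. This proves the upper bound in (a).

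For the lower bound in (a), take
$$n=\lfloor e^{-400}m\rfloor,\qquad J=\Bigl\lfloor\min\bigl\{\sqrt{d/n}/\epsilon,\ e^{c_0n/d}\bigr\}\Bigr\rfloor,\qquad K=\min\{d\log(n_\epsilon/n),\ c_0n\}.$$
By (3), $J\ge1$. When $C$ is large, Lemma 2 applies, $K\ge400d$, and $\log n\le c_0n/2$.

The floor in $J$ loses at most a factor 2, so (3) gives $\log(J^d/n)\ge K/2-d>0$. Since $J^{d-1}\ge(J^d/n)^{1/2}$, it follows that
$$\Lambda'-45d\ \ge\ K/4-46d\ \ge\ K/8. \tag{5}$$
Lemma 2(i) now yields $\log\mathcal N(\epsilon)\ge nK/8\ge cH$.

For the lower bound in (b), we may assume $\xi<1/C$, since the claim is otherwise trivial. Take $J=\lfloor\rho\rfloor$ and $n=\lfloor(1-C_0\xi)M\rfloor$. For large $C$,
$$n\ge(1-(C_0+1)\xi)M\ge M/2,\qquad d\log J\le\xi M\le c_0n .$$
The left side of (4) is at most $n+C_0\xi M\le M$, and $J\le\sqrt{d/n}/\epsilon$. Lemma 2(i) therefore applies, with $\Lambda'\ge\Lambda-d\log2$, and gives the claim. ∎

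For fixed $d\ge2$, Theorem 1 gives the following regimes. In the last three rows, $M\to\infty$.

| Precision | $\log\mathcal N(\epsilon)$ |
|---|---|
| $\epsilon\to0$ with $n_\epsilon\le M\le\infty$ | $\Theta\bigl(\epsilon^{-2d/(d+2)}\bigr)$ |
| $\epsilon=M^{-\alpha}$, fixed $\alpha>\frac12+\frac1d$ | $(1+o(1))\min\{d(\alpha-\frac12)-1,\ (d-1)(\alpha-\frac12)\}\,M\log M$ |
| $\log M\ll\log(1/\epsilon)\ll M$ | $(1+o(1))\,M(d-1)\log(1/\epsilon)$ |
| $\epsilon\le e^{-M}$ | $\Theta(M^2)$ |

At coarse precision, the graph size can be removed from the bound of [1] altogether. In the third regime, that bound is off by exactly the factor $d/(d-1)$ in the limit. The last row shows that two eigenvectors already distinguish $2^{\Omega(M^2)}$ graphs, even after signs and node order are discarded.

## 5 The Cost of Approximating EMD by the Kernel

We now quantify the soft-minimum interpretation in [1, Section 4.1]. Call $(p,\gamma)$ *$\epsilon$-accurate* if the kernel (2) satisfies
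$$\Bigl|-\tfrac1\gamma\log k(G,G')-\mathrm{EMD}(G,G')\Bigr|\le\epsilon$$
for all $G,G'\in\mathcal X_M$, including $G=G'$.

**Theorem 2.** *There are constants $c,C>0$ such that the following hold whenever $d\ge2$ and $m\ge Cd^5$. If $(p,\gamma)$ is $\epsilon$-accurate, then:*

1. *The distribution $p$ is not concentrated on fewer than $e^{cH}$ anchors.*
2. *Anchors with more than $cm$ atoms have positive probability.*
3. *We have $\gamma\ge cH/\epsilon$.*

*Conversely, there is an $\epsilon$-accurate pair in which $p$ is uniform on at most $e^{CH}$ anchors, each has at most $Cm$ atoms, and $\gamma\le CH/\epsilon$.*

*Proof.* Multiplying $\epsilon$ by a constant changes $m$ and $H$ by at most constant factors. After enlarging $C$, we may therefore use Theorem 1 at all precisions from $\epsilon/4$ to $4\epsilon$.

Accuracy gives $k(G,G)\ge e^{-\gamma\epsilon}$ for every $G$. Hence the anchors within $\epsilon/2$ of $G$ have positive probability. Claim 1 follows from Theorem 1(a). Claim 2 follows from Lemma 2(ii), with the parameters used in (5).

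For claim 3, take a maximal family $G_1,\dots,G_N\in\mathcal X_M$ with pairwise distances greater than $4\epsilon$. It is finite by Lemma 1, and $N\ge\mathcal N(4\epsilon)$. Each anchor is within $2\epsilon$ of at most one member. With $x=e^{-\gamma\epsilon}\in(0,1)$, we obtain
$$Nx\le\sum_ik(G_i,G_i)\le1+(N-1)x^4 .$$
Thus $N\le\frac{1-x^4}{x(1-x^3)}\le\frac4{3x}$, so $\gamma\epsilon\ge\log(3N/4)\ge cH$.

For the converse, the proof of Theorem 1(a) provides an $\epsilon/4$-covering by $R=e^{O(H)}$ anchors with $O(m)$ atoms each. Let $p$ be uniform on it, and put $\gamma=2\log R/\epsilon$. The triangle inequality gives
$$R^{-1}e^{-\gamma(\mathrm{EMD}(G,G')+\epsilon/2)}\le k(G,G')\le e^{-\gamma\,\mathrm{EMD}(G,G')},$$
where the left side uses only an anchor nearest to $G$. This pair is $\epsilon$-accurate. ∎

The lower bounds hold for every way of choosing the anchors, including both samplers of [1]. The converse uses a specially chosen distribution of weighted anchors.

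Under the same assumptions, $H$ also measures the cost of any other encoding. Suppose EMD can be recovered within $\epsilon$ from $b$-bit codes of the two graphs. Graphs with equal codes are then within $2\epsilon$ of each other, so $2^b\ge\mathcal N(2\epsilon)$ and $b=\Omega(H)$. Indexing an $\epsilon/2$-covering achieves $b=O(H)$.

## 6 Conclusion and Future Work

For $d\ge2$ and $m\ge Cd^5$, we have determined the covering number behind the global alignment kernel up to constants in the exponent. We have also determined what the kernel needs in order to approximate EMD. Our lower bounds do not address the number of samples needed to approximate $k$ itself within an additive error. Our constants are large and have not been optimized.

Three questions remain: i) the covering number when $m$ is below $d^5$; ii) its leading constant in the first and last regimes of the table; iii) the corresponding bounds for sparse graphs.

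## Appendix A: Proofs of Lemma 1, Proposition 1 and Lemma 2

### A.1 Proof of Lemma 1

**The covering.** Put $\eta=\epsilon/(4\sqrt d)$ and $z_v=\lfloor u_v/\eta\rfloor$, rounding each coordinate. The *signature* of $G$ is the multiset of those $z_v$ that lie in
$$\mathcal Z=\{z\in\mathbb Z_{\ge0}^d:|z|^2\ge d\}.$$
Its anchor has mass $(\eta z_1)^2$ at $\eta z$ for each element $z$, and the remaining mass at the origin.

We transport $G$ to this anchor as follows. A node outside the signature has $|u_v|\le\epsilon/2$ and goes to the origin. Any other node sends mass $(\eta z_{v1})^2\le t_v$ a distance at most $\epsilon/4$. Its remaining mass, at most $2\eta u_{v1}$, goes to the origin. By (1) and Cauchy–Schwarz, the total cost is at most
$$\epsilon/2+2\eta\sum_vu_{v1}|u_v|\le\epsilon/2+2\eta\sqrt d=\epsilon .$$

**Counting signatures.** For every $\beta>0$, we claim that
$$Z(\beta):=\sum_{z\in\mathcal Z}e^{-\beta|z|^2}\le(8/\beta)^{d/2}. \tag{6}$$
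Write $\beta=8/s^2$. Comparison with an integral gives
$$Z(\beta)\le e^{-\beta d/2}\Bigl(\sum_{j\ge0}e^{-\beta j^2/2}\Bigr)^d\le\bigl(e^{-4/s^2}(1+s/2)\bigr)^d.$$
The base of the last power is at most $s$. This is clear for $s\ge2$, and follows from $e^{-4/s^2}\le s^2/4$ for $s<2$. This proves (6).

A signature has at most $M$ elements, and their squared lengths sum to at most $\mathsf E=16d^2/\epsilon^2$. Take $\beta=8m\epsilon^2/d$ and $\lambda=(m/n_\epsilon)^{(d+2)/2}\le1$. Since $\lambda=1$ unless $m=M$, the generating function for multisets bounds the number of signatures by
$$\lambda^{-m}e^{\beta\mathsf E}\prod_{z\in\mathcal Z}\bigl(1-\lambda e^{-\beta|z|^2}\bigr)^{-1}.$$
Here $\beta\mathsf E=128md$. By (6) and (3), the logarithm of the product is
$$\sum_{j\ge1}\frac{\lambda^jZ(j\beta)}j\le\lambda(8/\beta)^{d/2}\sum_{j\ge1}j^{-2}\le2m .$$
This gives the first bound.

**Counting atoms.** If $m=M$, each anchor has at most $m+1$ atoms. Otherwise put $r^2=d\,n_\epsilon^{2/d}/(8e^2)$. By (6), at most $e^dZ(d/r^2)\le n_\epsilon$ points of $\mathcal Z$ have length at most $r$. A signature has at most $\mathsf E/r^2=128e^2n_\epsilon$ longer elements. Its anchor therefore has at most $1000m+1$ atoms.

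**The second bound.** Sort the nodes by degree and pad the list with zeros to length $M$. There are at most $4^M$ such degree sequences, and each determines the weights and first coordinates exactly.

Round the other $K=M(d-1)$ coordinates down to multiples of $\epsilon/\sqrt d$. This costs at most $\epsilon$ in EMD. The resulting nonnegative integers have sum of squares at most $K\rho^2$, and hence sum at most $K\rho$. There are at most
$$\binom{K+\lfloor K\rho\rfloor}{K}\le(2e\rho)^K$$
such arrays, which gives the second bound. ∎

### A.2 Proof of Proposition 1

We choose the eigenvectors first, on a slightly enlarged node set, and then choose the edges. Put $h=200$ and $\ell=\lceil n^{7/10}\rceil$. All asymptotic estimates are uniform over the permitted inputs.

We use Hoeffding's inequality and the following two facts.

**(F1)** A random matrix with $O(n)$ rows and columns, whose entries are independent, bounded by 1 and of mean zero, has norm $O(\sqrt n)$ with probability $1-o(1)$ [14, Theorem 4.4.5]. This extends to independent mean-zero blocks of a fixed constant size, by separating the positions within a block. It extends to symmetric matrices by separating the two triangles.

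**(F2)** Integers $b_1\ge\dots\ge b_t\ge0$ with even sum are the degrees of a simple graph if, for every $j$, $\sum_{i\le j}b_i\le j(j-1)+\sum_{i>j}\min(b_i,j)$ [15].

*Random rounding* replaces a real number by its floor or ceiling, with probabilities that preserve its mean.

#### Step 1: Making the columns orthogonal

Put $P_0=2qJ$. For $v\le n$ and $a\ge2$, let $x_{va}=\pm qX_{va}$ with independent uniform signs. For $a\ge2$ and $2\le a<b\le d$, define the integers
$$z_a=\frac1q\sum_v\delta_vx_{va},\qquad z_{ab}=\frac1q\sum_v\delta_vx_{va}x_{vb}.$$
Their second moments give $\mathbb E|z_a|\le1.1\sqrt nP_0$ and $\mathbb E|z_{ab}|\le1.1\sqrt nP_0^2$. We can thus fix signs with
$$\sum_a|z_a|/P_0+\sum_{a<b}|z_{ab}|/P_0^2\le d^2\sqrt n .$$

Every integer $z$ is a sum of at most $|z|/P_0^2+2$ products of two integers in $[-P_0,P_0]$. We can therefore cancel each $z_{ab}$ by adding nodes with $\delta_v=q$ whose entries $x_{v\cdot}$ lie in this range and vanish outside columns $a,b$.

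Each added node increases $\sum_a|z_a|/P_0$ by at most 2. Next cancel each $z_a$ by adding such nodes with a single nonzero entry. These do not affect any $z_{ab}$. In total we add $O(d^2\sqrt n)=O(n^{9/10})$ nodes.

Let $S$ consist of the original and added nodes. For $v\in S$, define the row vector
$$F_v=(1,\ hq\,x_{v2},\ \dots,\ hq\,x_{vd}).$$
Let $P$ be the power of two in $[2hq^2J,4hq^2J)$. Write $P_1=1$ and $P_a=P$ for $a\ge2$, so that $|F_{va}|\le P_a$.

#### Step 2: Adding a binary ruler

Consider a sequence $g$ that starts at 1, has consecutive ratios in $\{1,2\}$, and ends with at least $\ell$ copies of $P$. Its *ruler matrix* $Y$ has the two rows $e_1\pm g_je_a$ for each $j$ and each $2\le a\le d$. It has three properties.

**(R1)** There is an integer matrix $V_0$ with $V_0^TY=I$. Indeed, the rows include $e_1+e_a$ and $e_1+2e_a$, so they generate $\mathbb Z^d$.

**(R2)** The matrix $Y^TY$ is diagonal, with $a$th entry at least $2\ell P_a^2$. Hence $V=Y(Y^TY)^{-1}$ satisfies $V^TY=I$ and has orthogonal columns of squared length at most $1/(2\ell P_a^2)$. Each row of $V$ has two nonzero entries, and $|V_{ya}|\le1/(2\ell P_a)$.

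**(R3)** The columns of some integer matrix $B$ form a basis of $\ker Y^T$, and $B$ has absolute row sums at most 5 and absolute column sums at most 6. In particular, $\|B\|\le\sqrt{30}$.

To verify (R3), let $\sigma_{aj}$ and $\tau_{aj}$ be the sum and difference of the two coordinate vectors indexed by the rows $e_1\pm g_je_a$. Take the differences of consecutive $\sigma_{aj}$ in any linear order, together with all vectors $\tau_{a,j+1}-(g_{j+1}/g_j)\tau_{aj}$. These vectors are independent and lie in the kernel. Their number is the number of rows of $Y$ minus $d$, and they have the stated sums.

Now take $g=(1,2,4,\dots,P/2,P,\dots,P)$, with exactly $\ell$ copies of $P$. Call the row indices of its matrix $Y$ *types*. For each type $y$, create $h$ *cells*, each consisting of $h$ new nodes $w$ with $F_w=Y_y$ and $\delta_w=q$. Let $W$ be the set of these nodes.

The matrix $Y'$ with one row per cell is again a ruler matrix. Write $V_0',V',B'$ for its associated matrices.

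We have $|W|=2h^2(d-1)(\log_2P+\ell)=O(d\log J+n^{9/10})$. This fixes $C_0$, and (4) holds when $c_0$ is small and $n_0$ is large.

Let $F$ have rows $F_v$ for $v\in S\cup W$, and columns $f_1=\mathbf 1,f_2,\dots,f_d$. Put $\Delta=\operatorname{diag}(\delta_v)$. By Step 1 and (R2), $F^T\Delta F$ is diagonal. The original nodes have $|F_{va}|\ge P_a/4$, so the diagonal entries $\Gamma_a$ satisfy
$$nqP_a^2/16\le\Gamma_a\le1.2\,nqP_a^2. \tag{7}$$

#### Step 3: A fractional solution

Put $\theta_1=1$. Choose multiples $\theta_2>\dots>\theta_d$ of $1/q$ in $[\frac1{200d},\frac1{100d}]$, which is possible for large $n$. Set $\Theta=\operatorname{diag}(\theta_a)$ and
$$T=\sum_{a=1}^d\frac{\theta_a}{\Gamma_a}(\Delta f_a)(\Delta f_a)^T,\qquad\text{so that}\qquad TF=\Delta F\Theta .$$
Since $nq\le\Gamma_1\le1.111nq$, the first summand has entries in $[0.44,0.61]$. By (7), the entries of the $a$th summand have absolute value at most $10\theta_a$ for $a\ge2$. Hence all entries of $T$ lie in $[1/4,3/4]$.

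We will construct the adjacency matrix $A$ of a simple graph such that $E=A-T$ satisfies
$$EF=0,\qquad\|E\|=O(n^{3/4}\log n). \tag{8}$$

#### Step 4: Edges inside $S$

Number the nodes of $S$ consecutively. Join each pair $v\ne w$ independently with probability $T_{vw}$, and then delete all edges with $|v-w|<2h^2$.

Process all but the last $2h^2$ nodes in increasing order. Join $v$ to as many of $v+1,\dots,v+h-1$ as are needed to make its degree congruent to $\delta_v$ modulo $h$.

The last $2h^2$ nodes span no edge. Represent their degree deficits modulo $h$ by numbers in $\{1,\dots,h\}$. These have even sum, because $h$ and all $\delta_v$ are even. They satisfy (F2), since $hj\le j(j-1)$ for $j>h$, and $hj\le2h^2-j$ for $j\le h$. Add a graph with these degrees on the last nodes. Now
$$\deg_S(v)\equiv\delta_v\pmod h\qquad(v\in S). \tag{9}$$

Only $O(1)$ entries in each row were altered. Put $r=E_{SS}F_S$. By (F1), Hoeffding's inequality and a union bound, we can fix an outcome in which, for all $v,a,b$,
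$$\|E_{SS}\|=O(\sqrt n),\qquad|r_{va}|\le P_a\sqrt n\log n,\qquad|(F_S^Tr)_{ab}|\le P_aP_b\,n\log n. \tag{10}$$
By (R2), every entry of $rV^T$ has absolute value at most $\sqrt n\log n/\ell=o(1)$. Moreover,
$$\|rV^T\|^2\le\|rV^T\|_F^2\le\frac{|S|\,d\,n\log^2n}{2\ell}=O(n^{3/2}\log^2n). \tag{11}$$

#### Step 5: Edges between $S$ and $W$

Each $v\in S$ will be joined to all nodes in $c_{vy}$ of the cells of type $y$, and to no other nodes of that type. Row $v$ of the equation $EF=0$ then reads
$$h\,c_vY=\delta_vF_v\Theta-A_{vS}F_S. \tag{12}$$
The right side is an integer vector divisible by $h$. In the first coordinate this is (9). In the others it holds because $q\theta_a$ is an integer and the entries of $F_S$ are multiples of $hq$. By (R1), equation (12) has an integer solution $c_v^0$.

The entry $T_{vw}$ depends on $w\in W$ only through its type $y$, and we write it as $T_{vy}$. Since $TF=\Delta F\Theta$, the right side of (12) equals $h^2\sum_yT_{vy}Y_y-r_v$. Thus a real solution is
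$$\bar c_{vy}=hT_{vy}-(rV^T)_{vy}/h .$$

By (R3), $c_v^0-\bar c_v=\zeta_vB^T$ for some real vector $\zeta_v$. Round all coordinates of all $\zeta_v$ randomly and independently to obtain $\hat\zeta_v$, and put
$$c_v=c_v^0-\hat\zeta_vB^T=\bar c_v+(\zeta_v-\hat\zeta_v)B^T.$$
This is an integer solution of (12). Since $|c_{vy}-\bar c_{vy}|\le5$, its entries lie in $[0,h]$.

Given these counts, choose the $c_{vy}$ cells uniformly, independently for each pair $(v,y)$. We have achieved
$$E_{SS}F_S+E_{SW}F_W=0. \tag{13}$$

For a node $w$ of type $y$,
$$E_{vw}=\Bigl(A_{vw}-\frac{c_{vy}}h\Bigr)+\frac{c_{vy}-\bar c_{vy}}h-\frac{(rV^T)_{vy}}{h^2}.$$
Given the counts, the first terms form independent mean-zero blocks of size $1\times h^2$. The second terms come from $(\zeta-\hat\zeta)B^T/h$ by repeating each column $h^2$ times. Hence (F1), (R3) and (11) give $\|E_{SW}\|=O(n^{3/4}\log n)$ with probability $1-o(1)$.

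For a cell $x$ of type $y$, put $r'_x=\sum_{v\in S}E_{vw}F_v$, where $w$ is any node of $x$. The summands are independent over $v$. The mean of the sum is row $y$ of $-h^{-2}Vr^TF_S$, whose $a$th coordinate is $o(P_a\sqrt n)$ by (10) and (R2). By Hoeffding's inequality, we can fix an outcome that satisfies the bound on $\|E_{SW}\|$ and also
$$|r'_{xa}|\le P_a\sqrt n\log n\qquad\text{for all }x,a. \tag{14}$$

#### Step 6: Edges inside $W$

Every node of cell $x$ will have $Q_{xx'}$ neighbors in cell $x'$, for a symmetric integer matrix $Q$. The remaining rows of $EF=0$ read $QY'=\Psi$, where
$$\Psi_x=qY'_x\Theta-A_{wS}F_S\qquad(w\in x).$$
The matrix $\Psi$ has integer entries. Let $T'$ be the matrix of values of $T$ indexed by cells. Then $TF=\Delta F\Theta$ gives $\Psi=hT'Y'-r'$.

By (13),
$$h\,Y'^Tr'=F_W^TE_{WS}F_S=-F_S^TE_{SS}F_S=-F_S^Tr. \tag{15}$$
This matrix is symmetric, and therefore so is $Y'^T\Psi$.

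Whenever $Y'^TK$ is symmetric and $U^TY'=I$, the matrix
$$\Phi_U(K)=KU^T+UK^T-U(Y'^TK)U^T$$
is symmetric and satisfies $\Phi_U(K)Y'=K$. The equation $QY'=\Psi$ thus has the symmetric integer solution $Q^0=\Phi_{V_0'}(\Psi)$. It also has the symmetric real solution
$$\bar Q=hT'-\Phi_{V'}(r').$$

By (R2), (10), (14) and (15), the entries of $\Phi_{V'}(r')$ are
$$O\bigl(\sqrt n\log n/\ell+n\log n/\ell^2\bigr)=o(1).$$
Since $V'Y'^T$ is an orthogonal projection, the calculation in (11) also gives
$$\|\Phi_{V'}(r')\|\le3\|r'V'^T\|=O(n^{3/4}\log n).$$

The symmetric matrix $Q^0-\bar Q$ annihilates $Y'$, so it equals $B'\Xi B'^T$ for some real symmetric $\Xi$. Round the entries of $\Xi$ on and above the diagonal randomly and independently, and reflect them to obtain $\hat\Xi$. Put
$$Q=Q^0-B'\hat\Xi B'^T=\bar Q+B'(\Xi-\hat\Xi)B'^T.$$
This is a symmetric integer solution. By (R3), its entries differ from those of $\bar Q$ by at most 25. They therefore lie in $[24,176]\subset[0,h-1]$. By (F1), we can fix the rounding so that $\|Q-hT'\|=O(n^{3/4}\log n)$.

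It remains to realize $Q$ by edges. Identify each cell with $\mathbb Z/h\mathbb Z$.

- For each unordered pair of distinct cells $x,x'$, choose an independent uniform shift $\sigma$. Join $i\in x$ to $i+\sigma+1,\dots,i+\sigma+Q_{xx'}$ in $x'$.
- Inside cell $x$, place any $Q_{xx}$-regular simple graph. One exists because $h$ is even and $Q_{xx}<h$.

Each pair of nodes in distinct cells is joined with probability $Q_{xx'}/h$. Thus $E_{WW}$ is a sum of three matrices: $Q/h-T'$ with each entry repeated in an $h\times h$ block, a symmetric matrix of independent mean-zero blocks, and a block-diagonal matrix of norm $O(1)$. By (F1), some outcome has $\|E_{WW}\|=O(n^{3/4}\log n)$. This proves (8).

#### Step 7: The spectrum

The first column of $AF=\Delta F\Theta$ shows that the degrees are exactly $\delta_v$. The vectors $\psi_a=\Delta^{1/2}f_a/\sqrt{\Gamma_a}$ are orthonormal, and
$$I-L=\sum_{a=1}^d\theta_a\psi_a\psi_a^T+\Delta^{-1/2}E\Delta^{-1/2}.$$
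By (8), the last term annihilates every $\psi_a$ and has norm $O(n^{-1/4}\log n)$. For large $n$, this is less than $n^{-1/5}/200\le\theta_d$.

Hence $1-\theta_1<\dots<1-\theta_d$ are the $d$ smallest eigenvalues of $L$, and each is simple. In particular, 0 is simple, so the graph is connected.

Finally, $u_{va}=\sqrt{\delta_v/\Gamma_a}\,|F_{va}|$. For $v\le n$, this has the required form with
$$s_1=\sqrt{qn/\Gamma_1},\qquad s_a=hq^2J\sqrt{qn/\Gamma_a}\quad(a\ge2).$$
The contribution of the original nodes to $\Gamma_a$ gives $s_a\le1$. The upper bound in (7), together with $P<4hq^2J$, gives $s_a\ge1/5$. ∎

### A.3 Proof of Lemma 2

Allow only the degrees $q+2i\lceil q/J\rceil\le1.1q$, for integers $i\ge0$. There are at least $\min(J,n)/100$ of them. Let $\mathcal Y$ consist of all vectors
$$y=\sqrt{\delta/q}\,(1,X_2/J,\dots,X_d/J)$$
with an allowed degree $\delta$ and integers $X_a\in[J,2J)$. Then $|\mathcal Y|\ge ne^{\Lambda'}/100$.

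The possible first coordinates are $1/(2J)$-separated. Given the first coordinate, the same holds for each other coordinate. We use that $\sqrt d\,|\cdot|$ dominates the $\ell_1$ norm and sum one coordinate at a time. For every $b\in\mathbb R^d$, this gives
$$\sum_{y\in\mathcal Y}e^{-J\sqrt d\,|y-b|}\le\Bigl(\frac2{1-e^{-1/2}}\Bigr)^d\le6^d. \tag{16}$$

For each table $(y_1,\dots,y_n)\in\mathcal Y^n$, fix a graph from Proposition 1. It belongs to $\mathcal X_M$. Each node $v\le n$ has weight at least $1/(2n)$, and $\sqrt n\,u_{va}=s_ay_{va}$.

**(i)** Consider an EMD ball of radius $\epsilon$ that contains one of these graphs, say $G_0$. We count the tables whose graphs lie in this ball.

For such a table, let $w_v$ be an atom of $G_0$ nearest to $u_v$. The two graphs are within $2\epsilon$ of each other, so
$$\sum_{v\le n}|u_v-w_v|\le4n\epsilon .$$
Put $\hat s_a=\lceil Js_a\rceil/J\in[1/5,1]$ and $b_{va}=\sqrt n\,w_{va}/\hat s_a$. The entries of $y_v$ are less than 3, and $\sqrt n\,\epsilon\le\sqrt d/J$. Therefore
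$$\sum_{v\le n}|y_v-b_v|\le5(4+3)\,n\sqrt d/J .$$

There are at most $J^d\le e^n$ choices of $\hat s$ and at most $(2n)^n$ choices of $(w_v)$. For each choice, (16) shows that at most $(6e^{35})^{nd}$ tables satisfy the last inequality. Hence
$$\log\mathcal N(\epsilon)\ge n\log|\mathcal Y|-n-n\log(2n)-37nd\ge n(\Lambda'-45d).$$

**(ii)** By (16), a closed ball of radius $40\sqrt d/J$ contains at most $e^{42d}$ points of $\mathcal Y$. If $\Lambda'\ge45d$, then $|\mathcal Y|\ge ne^{42d}$. We can thus greedily choose $n$ rows at pairwise distances greater than $40\sqrt d/J$.

In the resulting graph, $u_1,\dots,u_n$ have pairwise distances greater than $8\epsilon$. An atom is within $4\epsilon$ of at most one of them. An anchor with at most $n/2$ atoms therefore leaves at least $n/2$ of these nodes farther than $4\epsilon$ from its support. Their total weight is at least $1/4$, so the transportation cost exceeds $\epsilon$. ∎
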